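\documentclass[10pt]{article}
\usepackage[margin=.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tgo}{t_{\mathrm{go}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Lie}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{No Closed-form Time-to-go for Deviated Pursuit of a Slower Target\\ Executing Any Analytic Maneuver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooperative guidance based on deviated pursuit uses a time-to-go formula that is exact when the target flies straight. We prove that this formula has no closed-form counterpart for a maneuvering target. We consider a planar engagement with constant speeds, a faster interceptor, a fixed nonzero acute look angle, and an analytic target heading. The time-to-go can then be expressed through algebraic operations, exponentials and quadratures if and only if the target does not maneuver. This holds even when arbitrary analytic functions of time are allowed as coefficients. The same conclusion holds for pure pursuit at every irrational speed ratio above one. For a target on a circle or a logarithmic spiral, we exclude all nonconstant closed-form first integrals at every speed ratio, for pure as well as deviated pursuit. This covers Hathaway's classical circular pursuit problem. For a faster interceptor, closed-form approximations of every order in the range nevertheless exist near capture.
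\end{abstract}

\section{Introduction}\label{sec:intro}
A swarm of interceptors can capture a target simultaneously by agreeing on the time-to-go. Sinha and Kumar \cite{SK} designed guidance commands to reach this agreement within a predefined time. Against a moving target they use the time-to-go of deviated pursuit, in which the look angle is held fixed \cite{Shneydor}. Their expression is exact for a target of constant velocity, so plain deviated pursuit preserves the agreement once it is reached. Against a maneuvering target they retain the expression and add a compensating command, and the look angles in their simulations keep varying. A natural improvement would be an expression that is exact for a known maneuver, for instance a constant turn or the sinusoidal maneuver in \cite{SK}.

The search for such expressions is old. Bouguer solved pure pursuit of a target on a line in 1732, and Maupertuis wrote the equations for an arbitrary path in the same year (see \cite{Bernhart,BE}). Hathaway \cite{Hathaway} studied the circular path, for which no explicit general solution has been found. Recent studies treat curved paths by approximating the capture time \cite{VonMoll}, by numerical bifurcation analysis \cite{SS}, or by qualitative methods \cite{Yoshihara}. We know of no proof that a closed form is impossible, even for the circle.

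Singer \cite{Singer} gave a criterion for a planar system to have a closed-form first integral. Christopher \cite{Christopher} related it to invariant algebraic curves, and Aziz et al.\ \cite{ACPW} extended it to three dimensions. We use these ideas, together with Levi-Civita's square-root substitution \cite{LC} and the practice of studying invariant curves at infinity (for example, \cite{Demina}). The difficulty here is that the system contains an arbitrary function, the target's heading. Our main step shows that an invariant algebraic curve forces a Fuchsian differential equation on the target's path, and that this equation is almost never compatible with constant speed.

For planar engagements with constant speeds and a fixed look angle in $(-\pi/2,\pi/2)$, our results are as follows.
\begin{itemize}
\item If the target flies a circle or a logarithmic spiral, there is no nonconstant closed-form first integral, whatever the speed ratio and the look angle (Theorem~\ref{thm:sym}).
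\item Suppose the interceptor is faster, and that the look angle is nonzero or the speed ratio is irrational. Then the straight line is the only analytic target path with a closed-form time-to-go (Theorem~\ref{thm:main}). Knowing the whole maneuver in advance does not help.
\item For a faster interceptor and an analytic path, the expression used in \cite{SK} is the first term of a series in the range that converges near capture (Theorem~\ref{thm:series}). It can therefore be improved to any finite order.
\end{itemize}
Section~\ref{sec:back} gives the background and states the problem. Section~\ref{sec:red} reduces it to a linear equation for the target's path, and Section~\ref{sec:main} proves the impossibility results. Section~\ref{sec:approx} treats approximations and an explicit example, and Section~\ref{sec:concl} concludes.

\section{Background and Problem Formulation}\label{sec:back}

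\subsection{Kinematics of the Engagement}
It suffices to consider one interceptor. Let $v>0$ be its speed, $\delta\in(-\pi/2,\pi/2)$ its fixed look angle, $r$ the range, and $\theta$ the line-of-sight angle. We choose the unit of length so that the target's speed is $1$, which makes $v$ the speed ratio. The target's heading $\gamma_\T(t)$ is real-analytic on an open interval $\mathcal I$, and its lateral acceleration is $a_\T=\dot\gamma_\T$. Then
\begin{equation}\label{eq:kin}
\dot r=\cos(\gamma_\T-\theta)-v\cos\delta,\qquad r\dot\theta=\sin(\gamma_\T-\theta)-v\sin\delta .
\end{equation}
When $a_\T\equiv0$ and $v>1$, the time-to-go is \cite{Shneydor,SK}
\begin{equation}\label{eq:T1}
T_1=\frac{r\sec\delta}{v^2-1}\,\bigl[v+\cos(\gamma_\T-\theta+\delta)\bigr].
\end{equation}

Let $P(t)\in\C$ be the target's position, and let $Q$ be the analytic function that equals $\bar P$ for real $t$. Thus $P'=e^{\ii\gamma_\T}$ and $P'Q'=1$. Put
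\[
c=ve^{\ii\delta}=a+\ii b,\qquad p=\sqrt r\,e^{\ii\theta/2},\qquad q=\sqrt r\,e^{-\ii\theta/2}.
\]
Then $a>0$, $r=pq$, and the interceptor's position is $Z=P-p^2$. We treat $t,p,q$ as independent complex variables. Since $\dot Z=cp/q$, the derivative along \eqref{eq:kin}, multiplied by $r$, is the vector field
\begin{equation}\label{eq:X}
X=r\,\partial_t+A,\qquad A=\tfrac12(P'q-cp)\,\partial_p+\tfrac12(Q'p-\bar cq)\,\partial_q .
\end{equation}
On linear forms in $p,q$, the operator $A$ has the constant eigenvalues
\[
\lambda_\pm=\tfrac12\bigl(-a\pm\sqrt{1-b^2}\bigr).
\]
Their sum is $-a$ and their product is $(v^2-1)/4$. Hence $-a<\re\lambda_\pm<0$ when $v>1$. The divergence of $X$ is $-a$, so the two-form $\varpi=i_X(dt\wedge dp\wedge dq)$ satisfies $\Lie_X\varpi=-a\varpi$. Every two-form annihilated by $i_X$ is a multiple of $\varpi$.

\subsection{Notion of Closed Form}
Let $\F$ be the field of all functions of $t$ that are meromorphic near $\mathcal I$. Let $R=\F[p,q]$ and $\K=\F(p,q)$. Our arguments are local in time, and we shrink $\mathcal I$ whenever convenient. In particular, primitives, exponentials and algebraic functions of finitely many elements of $\F$ may be assumed to lie in $\F$.

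\begin{definition}
An analytic function on an open set of states $(t,r,\theta)$ has \emph{closed form}, or is \emph{Liouvillian}, if it lies locally in a tower of fields of meromorphic functions $\K=\K_0\subset\dots\subset\K_s$ with $\K_{j+1}=\K_j(\vartheta_j)$. For each $j$, either $\vartheta_j$ is algebraic over $\K_j$, or one of the forms $d\vartheta_j$ and $d\vartheta_j/\vartheta_j$ has coefficients in $\K_j$.
\end{definition}

This class contains every finite expression built from $r$, $\theta$ and arbitrary analytic functions of $t$ by algebraic operations, elementary functions and quadratures. The functions of $t$ may encode the target's entire future.

Degrees always refer to $(p,q)$. We write $F_{\rm top}$ and $F_{\rm low}$ for the highest and lowest homogeneous parts of $F\in R$. We also put
\[
F^-(t,p,q)=F(t,-p,-q),\qquad F^*(t,p,q)=\overline{F(\bar t,\bar q,\bar p)}.
\]
Both operations commute with $X$. The words \emph{even} and \emph{odd}, for functions and for forms, refer to the first.

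\subsection{Auxiliary Results}
The first lemma is a version of Singer's criterion. We include the proof, which follows the Puiseux series argument of \cite{ACPW}, because our coefficient field is larger than usual.

\begin{lemma}\label{lem:singer}
If $X\Phi=0$ for a nonconstant closed-form function $\Phi$, then there are one-forms $\Omega\ne0$ and $\eta$, with coefficients algebraic over $\K$, such that
\begin{equation}\label{eq:pair}
\Omega(X)=0,\qquad d\Omega=\eta\wedge\Omega,\qquad d\eta=0 .
\end{equation}
\end{lemma}
\begin{proof}
The pair $(d\Phi,0)$ satisfies \eqref{eq:pair} over $\K_s$. Note that \eqref{eq:pair} is preserved by the rescaling $(\Omega,\eta)\mapsto(f\Omega,\eta+df/f)$. We pass from a pair over the algebraic closure $\overline{\K}_{j+1}$ to a pair over $\overline{\K}_j$.

We may assume that $\vartheta=\vartheta_j$ is transcendental over $\K_j$. Then $d\vartheta$ equals $\varphi$ or $\vartheta\varphi$, where $\varphi$ is a closed one-form over $\K_j$. Expand in Puiseux series in decreasing powers of $\vartheta$ over $\overline{\K}_j$. The operator $d$ acts termwise and does not raise exponents. After rescaling, $\Omega$ is $\Omega_0\neq0$ plus negative powers, and $\Omega_0(X)=0$.

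If $\eta$ has no positive powers, the coefficients $(\Omega_0,\eta_0)$ of $\vartheta^0$ satisfy \eqref{eq:pair}. Otherwise let $\eta_e\vartheta^e$, with $e>0$, be the leading term of $\eta$. Then $\eta_e\wedge\Omega_0=0$, so $\eta_e(X)=0$. The leading term of $d\eta=0$ shows that $(\eta_e,0)$ or $(\eta_e,-e\varphi)$ satisfies \eqref{eq:pair}.
\end{proof}

By Cartan's formula, \eqref{eq:pair} implies $\Lie_X\Omega=\eta(X)\Omega$. The coefficients of $\Omega$ and $\eta$ lie, together with $\K$, in a finite Galois extension of the field of even elements of $\K$. The Galois group acts on forms, and commutes with $d$ and with evaluation on $X$. The \emph{average} of a form over this group is an even form over $\K$.

\begin{lemma}[\cite{Ruppert,Christopher}]\label{lem:rup}
Over an algebraically closed field of characteristic zero, every closed rational one-form in two variables equals $\sum_k c_k\,df_k/f_k+d(G/H)$. Here the $c_k$ are nonzero scalars, the $f_k$ are pairwise non-proportional irreducible polynomials, and $G,H$ are coprime polynomials.
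\end{lemma}

\begin{lemma}[{\cite[Ch.~4]{CL}}]\label{lem:frob}
Near a regular singular point $x=0$ or $x=\infty$ of a linear differential equation, every solution is a finite sum of terms $x^\sigma(\log x)^jh$. Here $h$ is holomorphic at the point and $\sigma$ is a root of the indicial polynomial. The terms with exponents in one class modulo $\mathbb Z$ add up to a solution. If this solution is nonzero, its leading exponent is an indicial root, and its leading term has no logarithm when that root is simple. Formal power series solutions converge.
\end{lemma}

Let $v>1$, and let $\tgo$ be the exact time-to-go on the set of states that lead to capture within $\mathcal I$. The capture time $t+\tgo$ is a first integral of \eqref{eq:kin}. By Theorem~\ref{thm:series} below, it is nonconstant on every open set of states near capture. The flow carries this property to all states on which it is defined.

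\begin{problem}
Determine the target maneuvers for which $\tgo$, or any nonconstant first integral of \eqref{eq:kin}, has closed form.
\end{problem}

\section{Reduction to a Linear Equation for the Target's Path}\label{sec:red}

\subsection{Closed Forms Require an Invariant Algebraic Curve}
A nonzero $F\in R$ is \emph{invariant} if it divides $XF$. Products and factors of invariant polynomials are invariant. An \emph{eigenpolynomial} is a nonzero $F\in R$, even or odd, such that $XF=\Lambda F$ for some $\Lambda\in\C$. The highest part of this equation is $r\,\partial_tF_{\rm top}=0$, so $F_{\rm top}$ has constant coefficients.

\begin{lemma}\label{lem:eig}
An even or odd invariant polynomial $F$ becomes an eigenpolynomial on division by a nonzero coefficient of $F_{\rm top}$. Its eigenvalue is $\Lambda=j\lambda_++k\lambda_-$ for integers $j,k\geq0$ with $j+k=\deg F_{\rm low}\le\deg_qF$.
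\end{lemma}
\begin{proof}
Normalize $F$ as stated. The quotient $XF/F$ is even and has degree at most two, so it equals $\Lambda+C_2$ with $\Lambda\in\F$ and $C_2$ a quadratic form. We have $r\,\partial_tF_{\rm top}=C_2F_{\rm top}$. Comparing orders of vanishing on $p=0$ and on $q=0$ gives $C_2\in\F r$. One coefficient of $F_{\rm top}$ equals $1$, so $C_2=0$.

Next, $AF_{\rm low}=\Lambda F_{\rm low}$. Thus $\Lambda$ is an eigenvalue of $A$ on forms of degree $\deg F_{\rm low}$, which gives the formula for $\Lambda$. If $p$ divided $F_{\rm low}$, the term $\frac12P'q\,\partial_p$ would lower its order in $p$, which is impossible. Hence $F_{\rm low}$ contains a pure power of $q$.
\end{proof}

\begin{lemma}\label{lem:closed}
Let $\beta$ be an even closed one-form over $\K$ with $\beta(X)\in R$. Then $\beta=\sum_kc_k\,dF_k/F_k+d(G/H)$, where $c_k\in\C$, $G\in R$ is even, and $F_k,H$ are even eigenpolynomials.
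\end{lemma}
\begin{proof}
Lemma~\ref{lem:rup}, applied in the variables $p,q$, gives
\[
\beta=\sum_k c_k(t)\,df_k/f_k+d(G/H)+g\,dt,\qquad g\in\K .
\]
Closedness gives $dg\equiv\sum_k c_k'\,df_k/f_k$ modulo $dt$. Exact forms have no residues, so $c_k'=0$ and $g\in\F$. We absorb $\int g\,dt$ into $G/H$.

If an irreducible factor of $H$ were not invariant, $X(G/H)$ would have a pole of order at least two along it. The logarithmic terms have at most simple poles and cannot cancel this. So $H$ is invariant. If some $f_k$ were not invariant, the pole of $Xf_k/f_k$ would then remain in $\beta(X)$. So each $f_k$ is invariant.

Averaging over the sign change replaces $f_k$ by $f_kf_k^-$ and $H$ by $HH^-$, and makes the numerator even. Normalizing these polynomials by Lemma~\ref{lem:eig} produces one more term in $\F\,dt$, which we absorb as before.
\end{proof}

\begin{lemma}\label{lem:red}
Suppose that there is no eigenpolynomial of positive degree on any subinterval of $\mathcal I$. Then $X$ has no nonconstant closed-form first integral.
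\end{lemma}
\begin{proof}
By splitting into even and odd parts, we see that every solution of $XF=0$ in $R$ is constant. By Lemma~\ref{lem:closed}, every even closed $\beta$ over $\K$ with $\beta(X)\in R$ equals $dG$ for an even $G\in R$. In particular, $\beta(X)$ vanishes at $p=q=0$. Suppose that $(\Omega,\eta)$ is as in Lemma~\ref{lem:singer}.

Assume first that some Galois conjugate $(\Omega',\eta')$ has $\Omega\wedge\Omega'=h\varpi$ with $h\ne0$. Applying $\Lie_X$ shows that the closed form $dh/h-\eta-\eta'$ takes the value $a\ne0$ on $X$. So does its average, which is a contradiction.

Hence all conjugates of $\Omega$ are proportional. We rescale $\Omega$ so that its coefficients lie in $R$ and have no common factor. It is then even or odd, so we may replace $\eta$ by its average. Since $\Lie_X\Omega=\eta(X)\Omega$ has coefficients in $R$, we get $\eta(X)\in R$. Therefore $\eta=dG$ with $G\in R$ even.

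Give $p,q,dp,dq$ degree one and $dt$ degree zero. Then $\Lie_A$ preserves degrees and $\Lie_{r\partial_t}$ raises them by two. So $XG$ has degree at most two. It is even and vanishes at $p=q=0$, so it is a quadratic form. Since $\Omega(X)=0$, the highest part $\Omega_{\rm top}$ has no $dt$ term, and thus
\[
r\,\partial_t\Omega_{\rm top}=(XG)\,\Omega_{\rm top}.
\]
As in Lemma~\ref{lem:eig}, this gives $XG=g(t)\,r$. Then $X(G-\int g\,dt)=0$, so $G\in\F$. Now $e^{-G}\Omega$ is closed and has coefficients in $R$. It equals $dF$ for a nonconstant $F\in R$ with $XF=0$, which is again a contradiction.
\end{proof}

\subsection{The Condition at Infinity}
We now use $P$ as the independent variable along the target's path. Put $D=d/dP$ and $\mu=dt/dP$. The constant-speed condition $P'Q'=1$ becomes
\begin{equation}\label{eq:speed}
\frac{dQ}{dP}=\mu^2,\qquad\text{and}\qquad \bar\mu=\frac1\mu\ \text{ for real }t.
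\end{equation}
We write $(y)_k=y(y+1)\cdots(y+k-1)$.

\begin{lemma}\label{lem:ode}
Let $F,\tilde F\in R$ have the same parity and degree at most $N$ in $q$. Suppose that $XF=\Lambda F+\tilde F$, where $\Lambda\in\C$ and $\tilde F$ is zero or an eigenpolynomial. Then the coefficients of $q^N$ in $F$ and $\tilde F$ are $\Pi(Z)$ and $\tilde\Pi(Z)$, for polynomials $\Pi,\tilde\Pi$ over $\C$. Moreover, with $\nu=\Lambda+N\bar c/2$ and any sufficiently large $K$,
\begin{equation}\label{eq:ode}
\sum_{k=0}^K\frac{(1/2)_k}{k!}\,D^{K-k}\Bigl\{\mu\,\bigl[(\nu+kc)\,\Pi^{(k)}(P)+\tilde\Pi^{(k)}(P)\bigr]\Bigr\}=0 .
\end{equation}
\end{lemma}
\begin{proof}
Write $F=\sum g_kq^k$ and $\tilde F=\sum\tilde g_kq^k$, and let $Y=p\,\partial_t+\frac12P'\partial_p$. The coefficient of $q^k$ in the equation for $F$ reads
\begin{equation}\label{eq:rec}
Yg_{k-1}=\Bigl(\Lambda+\frac{k\bar c}2+\frac c2\,p\,\partial_p\Bigr)g_k-\frac{k+1}2\,Q'p\,g_{k+1}+\tilde g_k .
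\end{equation}
The operator $Y$ exchanges even and odd polynomials in $p$. It is injective on the odd ones, as the lowest power of $p$ shows. The even ones are polynomials in $Z$, and $Y\sum h_j(t)Z^j=p\sum h_j'Z^j$. Taking $k=N+1$ therefore gives $g_N=\Pi(Z)$. In the same way $\tilde g_N=\tilde\Pi(Z)$.

If both vanish, there is nothing more to prove. Otherwise parity gives $g_{N-1}=\sum_kG_k(t)\,p^{2k+1}$. Take \eqref{eq:rec} with index $N$, compare coefficients of $p^{2k}$, and divide by $P'$. With $G_{-1}=0$, this gives
\[
DG_{k-1}+(k+\tfrac12)G_k=\frac{(-1)^k}{k!}\,\mu\,\bigl[(\nu+kc)\Pi^{(k)}(P)+\tilde\Pi^{(k)}(P)\bigr].
\]
Apply $(-1)^k(1/2)_kD^{K-k}$ and sum over $0\le k\le K$. The left side telescopes to a multiple of $G_K$, which is zero for large $K$.
\end{proof}

The exponents of \eqref{eq:ode} can be computed exactly. Fix $P_0\in\C$ and put $x=P-P_0$. For $\Pi=x^m$ with $m\le K$, $\tilde\Pi=0$ and $\mu=x^\sigma$, the left side of \eqref{eq:ode} is $J_m(\sigma)\,x^{\sigma+m-K}$, where
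\begin{align}
J_m(\sigma)&=\prod_{j=0}^{K-m-1}(\sigma-j)\ \sum_{k=0}^m\binom mk(\tfrac12)_k\,(\sigma+1)_{m-k}\,(\nu+kc)\nonumber\\
&=\prod_{j=0}^{K-m-1}(\sigma-j)\ (\sigma+\tfrac52)_{m-1}\Bigl[\nu(\sigma+\tfrac32)+\frac{mc}2\Bigr].\label{eq:ind}
\end{align}
The second line is the Chu--Vandermonde identity. For $m=0$, the product of its last two factors is to be read as $\nu$. The contribution of $\tilde\Pi=x^m$ is given by the same formula with $(\nu,c)$ replaced by $(1,0)$.

\section{Time-to-go against a Maneuvering Target}\label{sec:main}

\subsection{Pursuit of a Target on a Circle or a Logarithmic Spiral}
These paths have a continuous symmetry. We treat them first because the general case will be reduced to the spiral.

\begin{theorem}\label{thm:sym}
Consider \eqref{eq:kin} with any $v>0$ and $|\delta|<\pi/2$. Suppose that $a_\T=\omega$ or $a_\T=\omega/(t-t_*)$, for real constants $\omega\ne0$ and $t_*\notin\mathcal I$. Then \eqref{eq:kin} has no nonconstant closed-form first integral.
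\end{theorem}
\begin{proof}
After translations in time and space we have $u(t)P'=\alpha P$. Here $u=1$ and $\alpha=\ii\omega$ for the circle, while $u=t$ and $\alpha=1+\ii\omega$ for the spiral. The vector field
\[
S=u\,\partial_t+\tfrac12\alpha\,p\,\partial_p+\tfrac12\bar\alpha\,q\,\partial_q
\]
commutes with $X$, with the sign change and with $*$. It satisfies $SZ=\alpha Z$.

The function $\mu$ is a multiple of $P^\sigma$, where $\sigma=-1$ for the circle and $\sigma=1/\alpha-1$ for the spiral. Put $E=2\sigma+3$, which equals $1$ or $(2+\alpha)/\alpha$, respectively. Let $\pi_j$ and $\tilde\pi_j$ be the coefficients of $\Pi$ and $\tilde\Pi$. Different values of $j$ contribute different powers of $P$ to \eqref{eq:ode}. By \eqref{eq:ind}, that equation becomes
\begin{equation}\label{eq:mono}
\pi_j\,(\nu+jc/E)+\tilde\pi_j=0\qquad\text{for all }j .
\end{equation}

\emph{Step 1: the possible eigenvalues.} Suppose that $\Lambda$ has an even eigenpolynomial of positive degree. The even solutions of $XF=\Lambda F$ of bounded degree form a finite-dimensional space over $\C$, because their highest parts have constant coefficients. The field $S$ acts on this space, and on its quotient by any constants it contains. So there is a solution $F$ of positive degree with $SF-wF\in\C$ for some $w\in\C$.

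The monomial $p^jq^k$ has weight $(j\alpha+k\bar\alpha)/2$ under $S$, and $\alpha$ is not real. Hence $F_{\rm top}$ is a multiple of a single monomial $p^Mq^N$.

We claim that $\deg_qF=N$. Otherwise choose a term $f(t)p^jq^k$ of $F$ with $k>N$ and with $j+k$ maximal among such terms. The coefficient of $p^{j+1}q^{k+1}$ in $XF=\Lambda F$ gives $f'=0$. So $p^jq^k$ has weight $w$, and imaginary parts give $j-k=M-N$. Then $j+k>M+N$, which is impossible.

By Lemma~\ref{lem:ode}, we can now write $M=2m$ and $N=2n$, where $m=\deg\Pi$. Put $W=\Lambda+mc+n\bar c$. Applying \eqref{eq:mono} to the leading coefficients for $F$ and for $F^*$ gives
\begin{equation}\label{eq:W}
W=mc\,(1-1/E)=n\bar c\,(1-1/\bar E).
\end{equation}

\emph{Step 2: the circle.} Here $W=0$. Thus $\nu=-mc$ and $\re\Lambda=-(m+n)a\ne0$. Nonzero constants are therefore not solutions, and $SF=wF$. Replacing $F$ by $F^*$ if necessary, we assume $m\geq1$. Since $SF=wF$, we may normalize $g_N=Z^m$.

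Equation \eqref{eq:rec} with index $N$ gives $Yg_{N-1}=-mcPZ^{m-1}$. Since $Yp=\alpha P/2$, we obtain
\[
g_{N-1}=\kappa\,pZ^{m-1},\qquad\kappa=-2mc/\alpha\ne0 .
\]
In particular, $n\geq1$. With index $N-1$, equation \eqref{eq:rec} gives
\[
Yg_{N-2}=-p\,\bigl[nQ'Z^m+a\kappa Z^{m-1}+(m-1)c\kappa PZ^{m-2}\bigr].
\]
So the coefficient $h(t)$ of $Z^{m-1}$ in $g_{N-2}$ satisfies $h'=-a\kappa\ne0$. But $Z^{m-1}q^{N-2}$ and $Z^mq^N$ have the same weight, so $SF=wF$ forces $h'=0$. Hence there is no even eigenpolynomial of positive degree. By squaring, there is no odd one either. Lemma~\ref{lem:red} completes the proof for the circle.

\emph{Step 3: eigenpolynomials for the spiral.} Now \eqref{eq:W} reads $W=2mc/(2+\alpha)=2n\bar c/(2+\bar\alpha)$. Taking moduli gives $m=n\geq1$, and then $c/(2+\alpha)$ is real. Therefore
\begin{equation}\label{eq:spiral}
c=\tfrac a3(2+\alpha),\qquad b=\tfrac{a\omega}3\ne0,\qquad\Lambda=-\tfrac43na,\qquad SF=2nF .
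\end{equation}
Let $H$ be any even eigenpolynomial, with eigenvalue $\Lambda$. We make two claims.
\begin{itemize}
\item[(i)] $SH=-\frac{3\Lambda}{2a}H$.
\item[(ii)] If $G\in R$ is even and $XG=\Lambda G+\beta_0H$ with $\beta_0\in\C$, then $G\in\C H$.
\end{itemize}
If $\Lambda=0$, then \eqref{eq:spiral} shows that all even solutions of $XF=0$ are constant. Setting $p=q=0$ gives $\beta_0=0$, and both claims follow.

If $\Lambda\ne0$, then $H$ has positive degree and \eqref{eq:spiral} holds for some $n\geq1$. For the degree bound $N=2n'$ in Lemma~\ref{lem:ode}, condition \eqref{eq:mono} becomes
\begin{equation}\label{eq:mono2}
\pi_j\,\bigl[(n'-n)(a-\ii b)+(j-n)(\tfrac a3+\ii b)\bigr]+\tilde\pi_j=0 .
\end{equation}
Since $ab\neq0$, the bracket vanishes only for $j=n'=n$. So every nonzero even solution of $XF=\Lambda F$ has degree $2n$ in $q$, with leading coefficient in $\C Z^n$. These solutions therefore span a single line over $\C$, and (i) follows from \eqref{eq:spiral}.

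For (ii), it remains to exclude $\beta_0\ne0$. Apply Lemma~\ref{lem:ode} to $G$ and $\tilde F=\beta_0H$. If $\deg_qG>2n$, take $N=\deg_qG$. Then $\tilde\Pi=0$, and \eqref{eq:mono2} gives $\Pi=0$, which is absurd. Otherwise take $N=2n$. Then \eqref{eq:mono2} gives $\tilde\pi_n=0$, which is also absurd.

Now let $\beta$ be an even closed one-form over $\K$ with $\beta(X)\in\C$. In the decomposition of Lemma~\ref{lem:closed}, $X(G/H)$ is constant. So $G/H$ is constant by (ii), and (i) yields
\begin{equation}\label{eq:ratio}
\beta(S)=-\frac3{2a}\,\beta(X).
\end{equation}

\emph{Step 4: conclusion for the spiral.} Suppose that $(\Omega,\eta)$ is as in Lemma~\ref{lem:singer}. The divergence of $S$ is $2$. So the nonzero one-form $\Theta=i_S\varpi$ satisfies $\Lie_X\Theta=-a\Theta$ and $\Lie_S\Theta=2\Theta$.

If $\Omega(S)=0$, we rescale to $\Omega=\Theta$. Then $\eta(X)=-a$ and $\eta(S)=2$, and the average of $\eta$ contradicts \eqref{eq:ratio}.

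Otherwise we rescale to $\Omega(S)=1$. Differentiating this identity along $X$ gives $\eta(X)=0$, so $i_Xd\Omega=0$. The average $\Omega_1$ of $\Omega$ then satisfies
\[
\Omega_1(X)=0,\qquad\Omega_1(S)=1,\qquad d\Omega_1=h\varpi,
\]
with $h\in\K$ even. From $d(h\varpi)=0$ we get $Xh=ah$. Hence $Sh=-\frac32h$, by \eqref{eq:ratio} applied to $dh/h$ when $h\neq0$. It follows that
\[
d(h\Theta)=\Lie_S(h\varpi)=\tfrac12h\varpi .
\]
So $\Omega_1-2h\Theta$ is even and closed. It takes the value $0$ on $X$ and $1$ on $S$, which contradicts \eqref{eq:ratio}.
\end{proof}

The case $a_\T=\omega$, $\delta=0$ is Hathaway's problem.

\subsection{Pursuit of a Target on an Arbitrary Analytic Path}
For a general path we use \eqref{eq:ode} together with its complex conjugate. The two equations are linear in different variables, and \eqref{eq:speed} links these variables nonlinearly.

\begin{lemma}\label{lem:path}
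Suppose that $\mu$ satisfies \eqref{eq:ode} with $\Pi\ne0$, $\tilde\Pi=0$ and $\nu\ne0$, and that $c/\nu$ is not a negative real number. Then $a_\T\equiv0$, or $a_\T=\omega/(t-t_*)$ for real constants $\omega\neq0$ and $t_*$.
\end{lemma}
\begin{proof}
Each $J_m$ has degree $K$, so \eqref{eq:ode} is Fuchsian. Its indicial polynomial is $J_m$ at a root of $\Pi$ of multiplicity $m$. At infinity it is $J_{\deg\Pi}$, with exponents counted as powers of $P$. By \eqref{eq:ind}, the indicial roots at any point are of three kinds:
\begin{equation}\label{eq:roots}
\text{the simple roots }0,\dots,K-m-1;\qquad\text{real roots below }-\tfrac32;\qquad\text{at most one non-real root}.
\end{equation}
If there is a non-real root, then all the roots are simple.

Conjugating \eqref{eq:ode} for real $t$ shows that $1/\mu$, as a function of $Q$, satisfies a Fuchsian equation whose roots also obey \eqref{eq:roots}. This relation and $dQ/dP=\mu^2$ persist under analytic continuation in $P$.

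We shall approach a finite point $P_0$ along a curve $\log x=\zeta s$, $s\to+\infty$, where $x=P-P_0$ and $\re\zeta=-1$. In both cases below, $Q\to\infty$ with $\log Q=(2\sigma+1)\zeta s+o(s)$. We exclude countably many values of $\zeta$, so that distinct powers of $Q$ in the expansion of $1/\mu$ at infinity have distinct exponential rates in $s$. The successive leading exponents of that expansion can then be read off along the curve.

\emph{Case 1: some branch of $\mu$ has a non-real exponent $\sigma$ at a finite point $P_0$.} By Lemma~\ref{lem:frob},
\[
\mu=x^\sigma h(x)+\mu_1,\qquad h(0)\ne0 .
\]
Here $h$ is holomorphic, and either $\mu_1=0$ or $\mu_1$ has a leading term $C_1x^{\sigma_1}$, where $\sigma_1$ is a real indicial root.

Suppose that $\mu$ is not a multiple of $x^\sigma$. Since $\sigma$ is not real, we can choose $\zeta$ with $\re(\sigma\zeta)$ as large as we wish. Then
\[
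\mu=Cx^\sigma\bigl(1+\kappa x^\epsilon+o(x^\epsilon)\bigr),\qquad C\kappa\ne0,\qquad x^\epsilon\to0,\qquad |x^{2\sigma+1+\epsilon}|\to\infty .
\]
The exponent $\epsilon$ is a positive integer if $h$ is nonconstant, and is $\sigma_1-\sigma$ otherwise. Integrating \eqref{eq:speed} gives
\[
Q=\frac{C^2x^{2\sigma+1}}{2\sigma+1}\Bigl(1+\frac{2\kappa(2\sigma+1)}{2\sigma+1+\epsilon}\,x^\epsilon+o(x^\epsilon)\Bigr).
\]
Put $\chi=1/(2\sigma+1)$, which is not real, and $\rho=-\sigma\chi=-\frac12+\frac\chi2$. For some $C_2\ne0$ we obtain
\[
\frac1\mu=C_2Q^\rho\Bigl(1-\frac{\kappa(1+\epsilon)}{2\sigma+1+\epsilon}\,x^\epsilon+o(x^\epsilon)\Bigr).
\]
Since $\epsilon\ne-1$, both $\rho$ and $\rho'=\rho+\epsilon\chi$ occur as exponents of $1/\mu$ at $Q=\infty$. For the two kinds of $\epsilon$, respectively,
\[
\rho'=-\tfrac12+(\epsilon+\tfrac12)\chi\qquad\text{or}\qquad\rho'=-1+(\sigma_1+1)\chi .
\]
By \eqref{eq:roots}, $\sigma_1+1\notin\{0,\frac12\}$. So $\rho$ and $\rho'$ have different nonzero imaginary parts. This requires two non-real indicial roots at $Q=\infty$, contrary to \eqref{eq:roots}.

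Hence $\mu=Cx^\sigma$. Integration gives $(t-t_*)P'=\alpha(P-P_0)$ for some $t_*\in\C$, where $\alpha=1/(\sigma+1)$ is not real. Differentiating, we get $\ii(t-t_*)a_\T=\alpha-1$. Since $a_\T$ is real on an interval, $t_*$ is real and $\alpha-1=\ii\omega$ with $\omega\ne0$ real.

\emph{Case 2: every branch of $\mu$ has only real exponents at every finite point.} Suppose that some branch has a leading term $Cx^\sigma(\log x)^j$ with $\sigma<-\frac32$. Then $Q\to\infty$, and
\[
\frac{\log(1/\mu)}{\log Q}\longrightarrow-\frac\sigma{2\sigma+1}\in\bigl(-\tfrac34,-\tfrac12\bigr).
\]
This limit must be an indicial root at $Q=\infty$, contrary to \eqref{eq:roots}. So at a root of $\Pi$ of multiplicity $m$, the leading exponent of every branch is one of $0,\dots,K-m-1$.

These roots are simple, so the solutions with such leading exponents and no non-real exponents span a space of dimension at most $K-m$. On the other hand, the operator in \eqref{eq:ode} preserves $\C[[x]]$. It maps $x^{K-m}\C[[x]]$ bijectively onto $\C[[x]]$, because $J_m(j)\ne0$ for integers $j\ge K-m$. So there are $K-m$ independent power series solutions, and they converge by Lemma~\ref{lem:frob}.

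Thus every branch of $\mu$ is holomorphic at every finite point, and $\mu$ is entire. Infinity is a regular singular point, so $\mu$ is a polynomial in $P$. By \eqref{eq:speed}, $1/\mu$ is then a polynomial in $Q$, and $Q$ is a polynomial in $P$. Hence $\mu$ is constant and $a_\T\equiv0$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:kin} with $v>1$, $|\delta|<\pi/2$, and $\gamma_\T$ analytic on $\mathcal I$. Suppose that $\delta\ne0$ or that $v$ is irrational. Then the following are equivalent:
\begin{itemize}
\item[(a)] the time-to-go has closed form on some open set of states that lead to capture within $\mathcal I$;
\item[(b)] the system has a nonconstant closed-form first integral;
\item[(c)] $a_\T\equiv0$ on $\mathcal I$.
\end{itemize}
\end{theorem}
\begin{proof}
Formula \eqref{eq:T1} shows that (c) implies (a), and the first integral $t+\tgo$ shows that (a) implies (b). Assume (b). By Lemma~\ref{lem:red}, there is an eigenpolynomial $F$ of positive degree on some subinterval. Theorem~\ref{thm:sym} excludes the spiral. By analyticity, it therefore suffices either to verify the hypothesis of Lemma~\ref{lem:path} for some eigenpolynomial, or to show directly that $P'$ is constant.

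\emph{Nonzero look angle.} Here $b\neq0$. Replace $F$ by $FF^*$, so that $\Lambda$ is real and $N=\deg_qF\geq1$. Lemma~\ref{lem:eig} and the bound $\re\lambda_\pm>-a$ give $\Lambda>-Na$. Hence
\[
\im(c\bar\nu)=b\,(\Lambda+Na)\ne0 .
\]
So $\nu\ne0$ and $c/\nu$ is not real, and Lemma~\ref{lem:path} applies.

\emph{Pure pursuit with irrational $v$.} Here $c=v$ and $\lambda_\pm=(-v\pm1)/2$. The corresponding eigenvectors of $A$ are $\ell_\pm=p\pm P'q$. The numbers $j\lambda_++k\lambda_-$ are pairwise distinct.

Replace $F$ by the product of its distinct irreducible factors, which is again even or odd, and normalize it by Lemma~\ref{lem:eig}. Passing to $F^*$ if necessary, we assume $\deg_pF\le\deg_qF=N$. We have $F_{\rm low}=f(t)\,\ell_+^j\ell_-^k$, and we claim that $j,k\le1$.

Since the eigenvalues are distinct, we can solve degree by degree for formal series $\hat f$ and $\hat\ell_\pm$ in $\F[[p,q]]$, with lowest parts $f$ and $\ell_\pm$, such that
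\[
X\hat f=0,\qquad X\hat\ell_\pm=\lambda_\pm\hat\ell_\pm .
\]
The difference $F-\hat f\hat\ell_+^j\hat\ell_-^k$ satisfies the same equation as $F$ and has order greater than $j+k$. It vanishes, because $\Lambda$ is not an eigenvalue of $A$ in higher degrees. If $j$ or $k$ exceeded one, the ideal $(F,\partial_pF,\partial_qF)$ of $\F[[p,q]]$ would lie in $(\hat\ell_+)$ or $(\hat\ell_-)$. This is impossible, since a squarefree plane curve has isolated singularities. The claim follows.

Now $2\nu=(N-j-k)v+j-k$, where $N\geq\max(1,j+k)$. If $\nu>0$, Lemma~\ref{lem:path} applies. Since $v>1$, the only other possibilities are $(j,k,N)=(0,1,1)$ and $(1,1,2)$.

In these two cases, if $F$ is homogeneous, then $F_{\rm low}=F_{\rm top}$ has constant coefficients. It is a multiple of $p-P'q$ or of $p^2-P'^2q^2$, so $P'$ is constant. If $F$ is not homogeneous, parity and the degree bounds force $N=2$ and $F_{\rm top}\in\C\,p^2q^2$. Then $\nu=0$ and $\deg\Pi=1$, and \eqref{eq:ode} reads $D^{K-1}\mu=0$. So $\mu$ is a polynomial in $P$, and it is constant by the last step in the proof of Lemma~\ref{lem:path}.
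\end{proof}

The design in \cite{SK} coordinates the interceptors through the errors $\xi=\hat t_{\rm go}-(T_f-t)$. Here $\hat t_{\rm go}$ is the time-to-go expression in use and $T_f$ is the common capture time. Theorem~\ref{thm:main} limits every design of this kind.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $a_\T\not\equiv0$. Let $\hat t_{\rm go}$ be any closed-form function on a connected open set of states that is not a function of $t$ alone. Then, in flight with the fixed look angle $\delta$, we have $\dot\xi\ne0$ on an open dense subset of these states.
\end{corollary}
\begin{proof}
Otherwise the analytic function $\dot\xi$ vanishes identically, and $\xi$ is a nonconstant closed-form first integral.
\end{proof}

Thus, whichever closed-form expression replaces \eqref{eq:T1}, holding $\xi$ at an agreed value generically requires a command beyond deviated pursuit. This applies to the sinusoidal maneuver in \cite{SK} at every nonzero look angle.

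\section{Approximations and an Explicit Example}\label{sec:approx}

\subsection{Closed-form Approximations of Every Order}
The obstruction above concerns exactness only, as a standard contraction argument shows. The proof does not use Sections~\ref{sec:red} and~\ref{sec:main}.

\begin{theorem}\label{thm:series}
Consider \eqref{eq:kin} with $v>1$, $|\delta|<\pi/2$, and $\gamma_\T$ analytic near $t_0$. For $t$ near $t_0$ and small $r$, capture occurs and $\tgo=\sum_{k\ge1}T_k$. The series converges, $T_1$ is given by \eqref{eq:T1}, and $T_{k+1}$ is the unique homogeneous polynomial of degree $2k+2$ in $p,q$ with
\begin{equation}\label{eq:series}
AT_{k+1}=-r\,\partial_tT_k .
\end{equation}
The first $k$ terms give a closed-form expression with error $O(r^{k+1})$. If $a_\T(t_0)\ne0$, the error of \eqref{eq:T1} at time $t_0$, maximized over $\theta$, has order exactly $r^2$.
\end{theorem}
\begin{proof}
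Since $\re\lambda_\pm<0$, some Hermitian norm of $(p,q)$ decays at a uniform exponential rate along the flow of $X$, as long as the complex variable $t$ stays near $t_0$. Let $s$ be the flow parameter, so that $dt/ds=pq$. Then $t$ does stay near $t_0$ for all $s\geq0$ if the initial point is close enough to $(t_0,0,0)$.

Hence $T=\int_0^\infty pq\,ds$ converges uniformly to an even holomorphic function of the initial point. It vanishes at $p=q=0$, satisfies $XT=-r$, and equals $\tgo$ on real states. Comparing homogeneous parts gives $AT_1=-r$ and \eqref{eq:series}. The solutions are unique, because $A$ is invertible in every positive degree.

Expression \eqref{eq:T1} equals
\[
\frac{v^2pq+\frac12(cP'q^2+\bar cQ'p^2)}{a(v^2-1)},
\]
and substitution confirms that it solves $AT_1=-r$. Finally, $\partial_tT_1$ is a nonzero constant multiple of $a_\T\,r\sin(\gamma_\T-\theta+\delta)$. So $T_2$ does not vanish identically at $t_0$ when $a_\T(t_0)\ne0$.
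\end{proof}

\subsection{A Maneuver with an Invariant Algebraic Curve}
The exceptional case \eqref{eq:spiral} does occur, so Lemma~\ref{lem:red} alone cannot prove Theorem~\ref{thm:main}. Let $a^2+9b^2=9$ with $b\neq0$, which is possible for every $v\in(1,3)$. Take the spiral $tP'=\alpha P$ with $\alpha=1+3\ii b/a$. Then $PQ=a^2t^2/9$ and $c+a\bar\alpha/3=4a/3$. From
\[
X(p^2)=P'r-cp^2,\qquad X(q^2)=Q'r-\bar cq^2,\qquad Xr=\tfrac12(P'q^2+Q'p^2)-ar,
\]
one checks that
\[
F=r^2-Qp^2-Pq^2+\tfrac23a\,t\,r\qquad\text{satisfies}\qquad XF=-\tfrac43aF,\quad SF=2F .
\]
This agrees with \eqref{eq:spiral} for $n=1$. An interceptor that starts on the moving algebraic curve $F=0$ stays on it. By Theorem~\ref{thm:sym}, the time-to-go still has no closed form on any open set of states.

\section{Concluding Remarks}\label{sec:concl}
We determined how far the time-to-go expression in \cite{SK} can be improved within closed form. For a faster interceptor with a fixed nonzero look angle, it can be corrected to any order in the range near capture. No closed-form correction is exact, for any nonzero analytic maneuver. For pure pursuit by a faster interceptor, we proved the same at irrational speed ratios, and at all speed ratios for circles and logarithmic spirals.

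Pure pursuit at a rational speed ratio along other paths is not settled here. In that case the eigenvalues $\lambda_\pm$ are commensurable, and our argument does not exclude $\nu\le0$. Our results also leave open implicit formulas, special functions that are not built from quadratures, and targets of varying speed.

\end{document}
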